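# Weighted Null-Space Fitting Is Asymptotically Efficient for Nearly Linear ARX Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction error method (PEM) estimates Box–Jenkins models efficiently, at the price of a non-convex optimization. Weighted null-space fitting (WNSF) instead fits an ARX model of order $n$ to $N$ samples and reduces it by ordinary and weighted least squares. Galrinho, Rojas and Hjalmarsson proved that WNSF has the limit distribution of PEM when $n^{4+\delta}/N\to0$ and the noise has ten moments. For stochastic references, in open or closed loop, we show that $n\log N/N\to0$ and $2+\delta$ moments suffice. This holds if the second step uses only its first few equations, or if the third step is iterated. For the unmodified method with $k$ weighted steps, we compute the leading bias. Whenever its coefficient is nonzero, the method is efficient if and only if $n=o(N^{(2k+1)/(2k+2)})$.

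## I. Introduction

With Gaussian noise and a correct model structure, PEM attains the Cramér–Rao bound asymptotically [1]. Its cost function may have many local minima, so there is a long-standing interest in methods that reach the same accuracy by linear regressions.

One approach starts from a long autoregression and reduces it to the model of interest. It goes back to Durbin [2], and was developed for dynamical systems in [3], [4], among others. WNSF is a method of this kind that also applies in closed loop. Its efficiency was established by Galrinho, Rojas and Hjalmarsson [5, Theorem 3], for noise with ten moments and ARX orders satisfying $n^{4+\delta}/N\to0$. Later versions treat non-parametric noise models [6] and state-space models [7].

The order restriction is far from the way the method is used. The simulations in [5] take $n$ up to $300$ for $N=2000$, where $N^{1/4}<7$. Related theory has similar restrictions. The classical limit theorems for long autoregressions assume $n^3/N\to0$ [8], [9], and [5] builds on the ARX analysis of Ljung and Wahlberg [10]. Mu's recent alternative to WNSF is proved efficient for $n=O(N^\gamma)$ with $\gamma<1/4$, again with ten moments [11]. Liu, Wang and Mu [12] obtain a convergence rate for the ARX estimate with conditional moments of order $2+\delta$ and $n^2\log n/N\to0$, but no limit distribution.

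There is a natural obstacle at $n=\sqrt N$. The estimated ARX coefficients enter both sides of the WNSF regression. This produces quadratic error terms, which norm inequalities bound only by $n/N$.

In this paper, we show that the correct weighting cancels these terms. The contributions are the following.

1. WNSF is efficient for $n=o(N/\log N)$ if its second step is shortened or its third step is iterated. The ARX regression is singular for $n>N/3$, so this range is optimal up to the logarithm.
2. Starting from the usual second step, each weighted step multiplies the bias by a factor of order $n/N$. This gives the sharp thresholds $N^{3/4},N^{5/6},N^{7/8},\dots$ for one, two, three, … weighted steps.
3. The noise may be any martingale difference sequence with constant conditional variance and bounded moments of order $2+\delta$.

These results take the reference to be filtered white noise. For the quasi-stationary references of [5], we prove efficiency in the smaller range $n^2\log N/N\to0$, also with $2+\delta$ moments.

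The proof expands the inverse sample covariance matrix to order $\log N$ and counts index patterns. The counting, including the distinction between balanced and unbalanced lags, is adapted from the moment method for random Toeplitz and autocovariance matrices [13], [14]. The treatment of finite Toeplitz sections follows a classical idea of Widom [15]. That each iteration of an estimator can gain a fixed factor is familiar from [16].

Section II gives the assumptions and background, and Section III describes the algorithm. Section IV states the results, and Section V makes them explicit in open loop. The main proofs are in the appendices.

## II. Preliminaries

### A. Notation

- $\|\cdot\|$ is the Euclidean or spectral norm, and $\Rightarrow$ is convergence in distribution.
- $C<\infty$ and $\rho\in(0,1)$ denote constants independent of $N$, which may change between occurrences.
- $\langle x_t\rangle=(N-n)^{-1}\sum_{t=n+1}^Nx_t$, and $q^{-1}$ is the delay operator.
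- A *symbol* is a series $X(q)=\sum_{j\in\mathbb Z}X[j]q^{-j}$ with real scalar or matrix coefficients satisfying $\|X[j]\|\le C\rho^{|j|}$. It is *causal* if $X[j]=0$ for $j<0$, and *strictly causal* if also $X[0]=0$. Products of symbols are symbols. So is the inverse of a symbol that is nonsingular on the unit circle.
- $X^*(q)=X(q^{-1})^\top$ and $\int X=\frac1{2\pi}\int_{-\pi}^{\pi}X(e^{i\omega})\,d\omega$.
- $\mathcal T(X)$ is the matrix with blocks $X[k-l]$, $1\le k,l\le n$.

### B. Definitions and Assumptions

**Assumption 1 (Model and true system).** The data satisfy
$$y_t=G(q,\theta_o)u_t+H(q,\theta_o)e_t,\qquad G=\frac{L(q,\theta)}{F(q,\theta)},\quad H=\frac{C(q,\theta)}{D(q,\theta)}.\tag{1}$$
Here $F,L,C,D$ are polynomials in $q^{-1}$ of degrees at most $m_f,m_l,m_c,m_d$, with constant terms $1,0,1,1$. The vector $\theta$ collects their other coefficients, and a subscript $o$ denotes evaluation at $\theta_o$. The filters $1/F_o$, $1/C_o$ and $1/D_o$ are stable. Each of the pairs $(F_o,L_o)$ and $(C_o,D_o)$ is coprime and has a member of full degree.

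**Assumption 2 (Noise and reference).** The reference is $r_t=F_r(q)v_t$, where $F_r$ is a causal symbol with no zeros on the unit circle. The interleaved sequence $w_{2t}=e_t/\sigma_o$, $w_{2t+1}=v_t$, $t\in\mathbb Z$, is adapted to a filtration $(\mathcal G_\alpha)$. For some $\delta>0$,
$$\mathbb E[w_\alpha\mid\mathcal G_{\alpha-1}]=0,\qquad \mathbb E[w_\alpha^2\mid\mathcal G_{\alpha-1}]=1,\qquad \sup_\alpha\mathbb E|w_\alpha|^{2+\delta}<\infty.\tag{2}$$

For example, (2) holds if $\{e_t/\sigma_o\}$ and $\{v_t\}$ are independent of each other and each has these properties with respect to its own past.

**Assumption 3 (Input).** The input is $u_t=-K(q)y_t+r_t$, with $K$ causal and bounded on the unit circle. Both $S=1/(1+KG_o)$ and $KS$ are causal symbols.

**Assumption 4 (ARX-model order).** Let $d(N)=\sum_{k>n}(|a_k^o|+|b_k^o|)$, with $a_k^o,b_k^o$ as in Section II-D. The order $n=n(N)$ satisfies:

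- D1. $n\to\infty$ and $\sqrt N\,d(N)\to0$.
- D2. $n\log N/N\to0$.

Condition D1 holds once $n$ exceeds a suitable multiple of $\log N$. Its second part is also used in [5], where it is attributed to stability. It can fail if $n$ grows very slowly, so we state it as an assumption.

Put $z_t=(-y_t,u_t)^\top$. Then $z_t=\Lambda(q)^\top(v_t,e_t/\sigma_o)^\top$, where
$$\Lambda=S\begin{bmatrix}-G_oF_r&F_r\\-\sigma_oH_o&-\sigma_oKH_o\end{bmatrix}.\tag{3}$$
Since $\det\Lambda=\sigma_oSH_oF_r$ has no zeros on the unit circle, $\Lambda^{-1}$ is a symbol. Moreover, $\Phi=\Lambda^*\Lambda$ is positive definite on the circle.

### C. The Prediction Error Method

Let $\psi_t$ be the gradient at $\theta_o$ of the one-step predictor of (1), and let $M_{\rm CR}=\mathbb E\psi_t\psi_t^\top$. We call an estimate *efficient* if
$$\sqrt N(\hat\theta-\theta_o)\Rightarrow\mathcal N(0,\sigma_o^2M_{\rm CR}^{-1}).\tag{4}$$
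This is the limit law of PEM with a quadratic cost. For Gaussian noise, its covariance is the Cramér–Rao bound [1, Chapter 9].

### D. High-Order ARX Modeling

Write $A_o=1/H_o=1+\sum_{k\ge1}a_k^oq^{-k}$ and $B_o=G_o/H_o=\sum_{k\ge1}b_k^oq^{-k}$. We order the ARX parameters by lag:
$$\eta=(a_1,b_1,\dots,a_n,b_n)^\top,\qquad \varphi_t=(z_{t-1}^\top,\dots,z_{t-n}^\top)^\top.$$
The least-squares estimate is
$$\hat\eta=R^{-1}\langle\varphi_ty_t\rangle,\qquad R=\langle\varphi_t\varphi_t^\top\rangle.\tag{5}$$
Let $\eta_o$ contain the first $n$ true pairs, and set $\tilde\eta=\hat\eta-\eta_o$. The eigenvalues of $\bar R=\mathbb ER=\mathcal T(\Phi)$ lie in a fixed compact subset of $(0,\infty)$.

The analysis in [5] regularizes $R$ when its least eigenvalue is below a small threshold. By Lemma 1 below, this has vanishing probability, so our results cover that version too. An estimate may be defined arbitrarily when a required inverse does not exist.

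## III. Weighted Null-Space Fitting Method

Step 1 of WNSF is (5). For the reduction, let $A,B$ be the ARX polynomials given by $\eta$. The coefficients of $q^{-1},\dots,q^{-n}$ in
$$(CA-D,\ FB-LA)^\top\tag{6}$$
form a vector $\eta-Q(\eta)\theta$, which vanishes at $(\eta_o,\theta_o)$. Define
$$T(q,\theta)=\begin{bmatrix}C(q,\theta)&0\\-L(q,\theta)&F(q,\theta)\end{bmatrix},\qquad E_j=\frac{\partial T}{\partial\theta_j},\qquad X_j=T_o^{-1}E_j,$$
and $T_n(\theta)=\mathcal T(T(q,\theta))$. The symbols $E_j$ and $X_j$ are strictly causal. Write $\hat Q=Q(\hat\eta)$ and $Q_o=Q(\eta_o)$, and index their columns by $j$. Then (6) gives
$$\hat\eta-\hat Q\theta_o=T_n(\theta_o)\tilde\eta,\qquad \hat Q_j=Q_{o,j}-\mathcal T(E_j)\tilde\eta.\tag{7}$$

Step 2 computes
$$\hat\theta^{\rm LS}=(\hat Q^\top\hat Q)^{-1}\hat Q^\top\hat\eta.$$
Step 3 evaluates at this estimate the map
$$\Psi(\theta)=\big(\hat Q^\top W(\theta)\hat Q\big)^{-1}\hat Q^\top W(\theta)\hat\eta,\qquad W(\theta)=T_n(\theta)^{-\top}R\,T_n(\theta)^{-1}.\tag{8}$$
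We write $\hat\theta^{(0)}=\hat\theta^{\rm LS}$ and $\hat\theta^{(k)}=\Psi(\hat\theta^{(k-1)})$. The estimate analyzed in [5] is $\hat\theta^{(1)}$. Further iterations are suggested there for finite samples.

We also consider a *short Step 2*. Its estimate $\hat\theta^{\rm S}$ is the least-squares solution of the first $2n_0$ equations of $\hat Q\theta=\hat\eta$, where
$$n_0=\max(m_f+m_l,\ m_c+m_d).$$
Any larger fixed $n_0$ also works. Steps 1 and 3 still use all $n$ lags.

## IV. Asymptotic Properties

Let $M_{\rm LS}=\lim_nQ_o^\top Q_o$. This matrix and $M_{\rm CR}$ are positive definite by Lemma 2. Define
$$\beta_j=\sigma_o^2\int\operatorname{tr}(E_j^*T_o\Phi^{-1}),\tag{9}$$
$$V_{ji}=\sigma_o^2\int\operatorname{tr}(X_j^*\Phi X_i\Phi^{-1})-\mathbb E\big[\psi_{t,j}\cdot(\operatorname{tr}X_i)(q)e_t\big],\tag{10}$$
and put
$$\mu=-M_{\rm LS}^{-1}\beta,\qquad \Xi=M_{\rm CR}^{-1}V,\qquad \zeta_N=M_{\rm CR}^{-1}\langle\psi_te_t\rangle.$$

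The first result shows that the usual Step 2 has a bias of order $n/N$, which the short version avoids.

**Theorem 1.** *Under Assumptions 1–4,*
$$\hat\theta^{\rm S}-\theta_o=O_p(N^{-1/2}),\qquad \hat\theta^{\rm LS}-\theta_o=\frac nN\big(\mu+o_p(1)\big)+O_p(N^{-1/2}).$$

*Proof.* See Appendix C.

The second result describes how Step 3 transmits an error in its weighting.

**Theorem 2.** *Under Assumptions 1–4, there is a fixed closed ball around $\theta_o$ that $\Psi$ maps into itself with probability tending to one. The Lipschitz constant of $\Psi$ on this ball is $O_p(n/N+N^{-1/2})$. For every estimate $\hat\theta=\theta_o+o_p(1)$,*
$$\Psi(\hat\theta)-\theta_o=\zeta_N+\frac nN\big(\Xi+o_p(1)\big)(\hat\theta-\theta_o)+o_p(N^{-1/2}).\tag{11}$$

*Proof.* See Appendix D.

The main result follows from these two.

**Theorem 3.** *Let Assumptions 1–4 hold.*

*(i) The three-step estimate $\Psi(\hat\theta^{\rm S})$ is efficient.*

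*(ii) With probability tending to one, $\hat\theta^{(k)}$ converges as $k\to\infty$. The limit is efficient, and so is $\hat\theta^{(k_N)}$ for any $k_N\ge\log N/\log\log N$.*

*(iii) For each fixed $k\ge1$,*
$$\hat\theta^{(k)}-\theta_o=\zeta_N+\Big(\frac nN\Big)^{k+1}\big(\Xi^k\mu+o_p(1)\big)+o_p(N^{-1/2}).\tag{12}$$
*If $\sqrt N(n/N)^{k+1}\to\tau<\infty$, then*
$$\sqrt N(\hat\theta^{(k)}-\theta_o)\Rightarrow\mathcal N(\tau\,\Xi^k\mu,\ \sigma_o^2M_{\rm CR}^{-1}).$$
*The condition $n=o(N^{(2k+1)/(2k+2)})$ is sufficient for efficiency of $\hat\theta^{(k)}$. It is necessary if $\Xi^k\mu\ne0$.*

*Proof.* See Appendix E.

The central estimate behind these results is
$$\tilde\eta^\top R\,\mathcal T(X)\tilde\eta=o_p(N^{-1/2})\quad\text{for every strictly causal symbol }X.\tag{13}$$
It holds although $\|\tilde\eta\|^2$ has order $n/N$, which may be almost $1/\log N$. When the weighting is evaluated at $\theta_o$, the quadratic terms in the normal equations of Step 3 have exactly this form.

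Finally, we return to the references used in [5].

**Theorem 4.** *Let Assumptions 1 and 3 and Condition D1 hold, and let $n^2\log N/N\to0$. Suppose that $\{e_t/\sigma_o\}$ satisfies (2) with respect to its own past. Let $\{r_t\}$ be uniformly bounded and independent of $\{e_t\}$, with*
$$\sup_{0\le j\le N}\Big|\frac1N\sum_{t=j+1}^Nr_tr_{t-j}-R_r(j)\Big|=O\big(\sqrt{\log N/N}\big)\quad\text{almost surely}.$$
*Suppose that the spectral density of $R_r$ is bounded above and away from zero. Then $\hat\theta^{(1)}$ is efficient, with $M_{\rm CR}=\lim_N\mathbb E\langle\psi_t\psi_t^\top\rangle$.*

*Proof.* See Appendix E.

## V. Illustration in Open Loop

The thresholds in Theorem 3(iii) are sharp for a large class of systems.

**Proposition 1.** *Let $K=0$, and suppose that $\int q^jF_o/|F_r|^2\ne0$ for some $1\le j\le m_f$. Then $\Xi^k\mu\ne0$ for every $k$. For white input, the condition is $F_o\ne1$.*

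*Proof.* Let $\mathcal P$ index the coefficients of $F$ and $L$. The entry $\psi_{t,j}$ is a filtered version of $v$ for $j\in\mathcal P$, and of $e$ otherwise. Thus $M_{\rm CR}$ is block diagonal, and the last term of (10) vanishes for $j\in\mathcal P$. By (6), $M_{\rm LS}$ is block diagonal too.

Direct multiplication gives
$$Y_j:=\Lambda X_j\Lambda^{-1}=\begin{bmatrix}\partial_jF/F_o&F_r\,\partial_jG/(\sigma_oH_o)\\0&\partial_jC/C_o\end{bmatrix},\qquad T_o\Lambda^{-1}=\begin{bmatrix}0&-D_o/\sigma_o\\F_o/F_r&0\end{bmatrix}.$$
The first term of (10) equals $\sigma_o^2\int\operatorname{tr}(Y_j^*Y_i)$. Hence $V_{ji}=0$ for $j\in\mathcal P$ and $i\notin\mathcal P$, while $V_{\mathcal{PP}}\succeq(M_{\rm CR})_{\mathcal{PP}}\succ0$. It follows that $(\Xi^k\mu)_{\mathcal P}$ is an invertible matrix times $\beta_{\mathcal P}$.

For $j\in\mathcal P$, the matrix $E_j\Lambda^{-1}$ has zero first row and $(2,1)$ entry $\partial_jF/F_r$. Therefore $\beta_j=\sigma_o^2\int(\partial_jF)^*F_o/|F_r|^2$, and $\beta_{\mathcal P}\ne0$. ∎

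As an example, take $G=lq^{-1}/(1+fq^{-1})$ and $H=1$, with $l_o=\sigma_o=F_r=1$. Put $\gamma=1-f_o^2$. For $\theta=(f,l)^\top$,
$$\mu=\begin{bmatrix}-f_o\gamma\\0\end{bmatrix},\qquad \Xi=\begin{bmatrix}1+\gamma^2&0\\-f_o\gamma&1\end{bmatrix}.$$
If $\sqrt N(n/N)^{k+1}\to\tau$, then
$$\sqrt N(\hat f^{(k)}-f_o)\Rightarrow\mathcal N\big(-\tau f_o\gamma(1+\gamma^2)^k,\ \gamma^3\big).$$
Thus an ARX order at the threshold biases the estimated pole toward the origin.

## VI. Conclusion

For stochastic references, the order limit of standard WNSF comes from the bias of its second step. Shortening that step, or iterating the third, gives the accuracy of PEM for all $n=o(N/\log N)$ satisfying D1, with only $2+\delta$ moments.

Two questions are not settled here. One is the behavior of WNSF for orders between $N/\log N$ and $N/3$. The other is the largest admissible order for deterministic references.

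## Appendix A. Auxiliary Results

Assumptions 1–4 are in force, and $N$ is large. Put $m=n+\lceil\log^2N\rceil$, and let $\boldsymbol\Lambda$ be the $2m\times2n$ matrix with blocks $\Lambda[k-l]$. For a $2\times2$ symbol $X$, define
$$\Pi_X=\boldsymbol\Lambda\mathcal T(X)\bar R^{-1}\boldsymbol\Lambda^\top,\qquad \Pi=\Pi_I.$$
For deterministic matrices, write $Z\simeq Z'$ if the sum of the absolute values of all entries of $Z-Z'$ is bounded in $N$. The smaller matrix is padded with zeros at the bottom and right.

**Proposition 2.** *For symbols $X$ and $Y$,*
$$\mathcal T(X)\mathcal T(Y)\simeq\mathcal T(XY),\qquad \bar R^{-1}\simeq\mathcal T(\Phi^{-1}),\qquad \boldsymbol\Lambda\simeq\mathcal T(\Lambda).$$
*These matrices have bounded absolute row and column sums, so the relations may be multiplied. In particular, $\Pi_X\simeq\mathcal T(\Lambda X\Lambda^{-1})$. If $X$ is strictly causal, then $\mathcal T(\Lambda X\Lambda^{-1})$ has zero main diagonal.*

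*Proof.* Block $(k,l)$ of $\mathcal T(XY)-\mathcal T(X)\mathcal T(Y)$ is $\sum_{j\notin[1,n]}X[k-j]Y[j-l]$. Block column $l$ therefore has absolute sum at most $C\rho^{d_l}$, where $d_l=\min(l,n-l)$. This gives the first relation.

The matrix
$$\bar R^{-1}-\mathcal T(\Phi^{-1})=\bar R^{-1}\big(I-\mathcal T(\Phi)\mathcal T(\Phi^{-1})\big)$$
then has block column $l$ of norm at most $C\rho^{d_l}$. It is symmetric, so block $(k,l)$ is bounded by $C\rho^{\max(d_k,d_l)}$. Summation gives the second relation. The third follows from the decay of $\Lambda$.

For the last claim, let $Y=\Lambda X\Lambda^{-1}$. By (3), $\Lambda(A_o,B_o)^\top=(0,-\sigma_o)^\top$, so the second column of $\Lambda^{-1}$ is causal. Hence $Y_{22}$ is strictly causal, and so is $Y_{11}=\operatorname{tr}X-Y_{22}$. ∎

For $0\le k,l\le2m$, define
$$\Delta_{kl}=\langle w_{2t-k}w_{2t-l}-1_{k=l}\rangle,\qquad \Delta=(\Delta_{kl})_{k,l\ge1},\qquad g=(\Delta_{k0})_{k\ge1}.$$
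These quantities involve at most $4N$ consecutive variables $w_\alpha$. Orthogonality of martingale differences gives
$$\mathbb E\Delta_{kl}^2=1/(N-n)\qquad(k\ne l).\tag{14}$$

We first make the variables bounded without changing their first two conditional moments.

**Proposition 3.** *Let $B_N=2N^{1/(2+\delta/2)}$. On an enlarged filtered probability space, these variables can be replaced by variables that are bounded by $B_N$ and satisfy the two identities in (2). With probability tending to one, no variable is changed.*

*Proof.* Put $b=B_N/2$ and
$$\pi_\alpha=b^{-2}\,\mathbb E[w_\alpha^21_{|w_\alpha|>b}\mid\mathcal G_{\alpha-1}]\le1.$$
At time $\alpha$, adjoin an independent uniform variable $U_\alpha$ on $[0,1]$ and an independent fair sign. Let $\mathcal A_\alpha=\{|w_\alpha|>b\}\cup\{U_\alpha<\pi_\alpha\}$. Given the past, this event has probability between $\pi_\alpha$ and $2\pi_\alpha$, and $w_\alpha^21_{\mathcal A_\alpha}$ has mean at most $(b^2+1)\pi_\alpha$.

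Let $\bar w$ and $\bar\sigma^2$ be the mean and variance of $w_\alpha$ given the past and $\mathcal A_\alpha$. Then $\bar w^2+\bar\sigma^2\le2b^2$. On $\mathcal A_\alpha$, replace $w_\alpha$ by $\bar w\pm\bar\sigma$, using the fair sign. The new variable is bounded by $2b$ and has the same first two conditional moments. Finally, $\sum_\alpha\mathbb P(\mathcal A_\alpha)\le CNb^{-2-\delta}\to0$. ∎

The next result lets us bound second moments as if the variables were independent. Put $\tilde B=(NB_N^2)^{1/4}\ge B_N$, and set
$$h_2(x)=x^2-1,\quad h_d(x)=x^d\ \ (d\ne2),\qquad \lambda_0=1,\quad \lambda_d=4^d\tilde B^{2d-2}\ \ (d\ge1).$$
Let $[\cdot,\cdot]$ be the inner product on formal polynomials for which the products $\prod_\alpha h_{d_\alpha}(w_\alpha)$ are orthogonal, with squared norms $\prod_\alpha\lambda_{d_\alpha}$.

**Proposition 4.** *Every polynomial $P$ in the modified variables satisfies $\mathbb EP^2\le e^4[P,P]$.*

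*Proof.* Write $P=\sum_dP_dh_d(w)$, where $w$ is the latest variable. Given the past, $h_1(w)$ and $h_2(w)$ have mean zero. For $d\ge3$, the conditional mean of $h_d(w)$ has modulus at most $B_N^{d-2}$. For $d\ge1$, its conditional second moment is at most $B_N^{2d-2}$. By Cauchy–Schwarz,
$$\mathbb EP^2\le\mathbb EP_0^2+2\sum_{d\ge3}B_N^{d-2}\,\mathbb E|P_0P_d|+\sum_{d\ge1}2^dB_N^{2d-2}\,\mathbb EP_d^2.$$
For $d\ge3$, use
$$2B_N^{d-2}|P_0P_d|\le2^{-d}N^{-1}P_0^2+2^dNB_N^{2d-4}P_d^2$$
and $NB_N^{2d-4}\le\tilde B^{2d-2}$. This gives
$$\mathbb EP^2\le(1+1/N)\sum_d\lambda_d\,\mathbb EP_d^2.$$
Induction over the at most $4N$ variables completes the proof. ∎

A *chain of length $p$* is a sum
$$\mathcal C=\sum c(k_1,l_1,\dots,k_p,l_p)\,\Delta_{k_1l_1}\cdots\Delta_{k_pl_p},$$
with deterministic $|c|\le1$, over a set of tuples on which $l_p$ and each jump $k_{i+1}-l_i$ are constant. It is *unbalanced* if, for some $i_0$, the quantity
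$$\sum_{i\ge i_0}(k_i-l_i)=k_{i_0}-l_p+\sum_{i_0\le i<p}(k_{i+1}-l_i)\tag{15}$$
is a nonzero constant on that set. Put
$$\epsilon_N=\frac{m\log N}N+\frac{B_N\log^3N}{\sqrt N},$$
which tends to zero by D2.

**Proposition 5.** *For the modified variables and $1\le p\le2\log N$, every chain of length $p$ satisfies*
$$\mathbb E\,\mathcal C^2\le C^p\epsilon_N^p.\tag{16}$$
*If the chain is unbalanced, then*
$$\mathbb E\,\mathcal C^2\le C^p\epsilon_N^{p-1}/N.\tag{17}$$
*Moreover, $\|\Delta\|=o_p(1)$, also for the original variables.*

*Proof.* Expand the time averages, and put $\alpha_i=2t_i-k_i$ and $\alpha_i'=2t_i-l_i$. Because $l_p$ and the jumps are fixed, these indices determine all $(t_i,k_i,l_i)$, working backward from $i=p$. Thus $\mathcal C$ is $(N-n)^{-p}$ times a sum, over index tuples, of products
$$\prod_{i=1}^p(w_{\alpha_i}w_{\alpha_i'}-1_{\alpha_i=\alpha_i'}),\qquad |\alpha_i-\alpha_i'|\le2m,$$
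with coefficients of modulus at most one. By Proposition 4, it suffices to bound $[\mathcal C,\mathcal C]$.

A pair of such products defines a multigraph whose vertices are the distinct indices and whose $2p$ labeled edges are the factors. Its *pattern* is the partition of the $4p$ edge ends into vertices. Let $\mathsf v$ and $\mathsf c$ be the numbers of vertices and connected components.

*Weight of a pattern.* The inner product of the two products factors over the vertices. At a vertex, each product contributes a polynomial $x^a(x^2-1)^b$, of degree $d=a+2b$. Its coefficients in the basis $h_0,\dots,h_d$ have absolute sum at most $2^d$. A vertex of total degree $d+d'\ge2$ therefore contributes at most
$$2^{d+d'}\lambda_{\min(d,d')}\le4^{d+d'}\tilde B^{d+d'-2}.$$
A vertex of degree one contributes $[x,1]=0$. A vertex carrying only one loop contributes $[x^2-1,1]=0$.

We may thus assume that all degrees are at least two and that every component has at least two edges. Then $\mathsf c\le p$, and no component has more vertices than edges. The inner product has modulus at most $C^p\tilde B^{2(2p-\mathsf v)}$.

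*Number of patterns.* Call two edges adjacent if they share a vertex, and choose a rooted spanning forest for this adjacency relation. Specify its roots. For each other edge, specify one of its ends and an end of its parent at the same vertex. There are at most $2^{2p}(8p)^{2p-\mathsf c}$ choices.

These identifications determine the components, and leave $e+1$ classes of ends in a component with $e$ edges. Each component therefore needs at least one more identification. The first has at most $(2e)^2\le4^e$ choices. After these, $2p-\mathsf v$ identifications remain in total, each with at most $(4p)^2$ choices. The number of patterns is consequently at most
$$C^p\,p^{2p-\mathsf c}\,p^{2(2p-\mathsf v)}.$$

*Number of index assignments.* Choose a spanning forest of the multigraph itself. An assignment is determined by one index in each component and by the $\mathsf v-\mathsf c$ increments along the forest. There are at most $(4N)^{\mathsf c}(5m)^{\mathsf v-\mathsf c}$ assignments.

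Combining the three estimates gives
$$[\mathcal C,\mathcal C]\le C^p\sum_{\mathsf c\le p}\ \sum_{\mathsf c\le\mathsf v\le2p}\Big(\frac{pm}N\Big)^{\mathsf v-\mathsf c}\Big(\frac{p^3\tilde B^2}N\Big)^{2p-\mathsf v}.\tag{18}$$
Both bases are at most $C\epsilon_N$, and the exponents sum to $2p-\mathsf c\ge p$. This proves (16).

For an unbalanced chain, (15) says that a homogeneous linear form in the forest increments equals a nonzero constant. Either the pattern has no admissible assignment, or $\mathsf v>\mathsf c$ and one increment is determined by the others. In the latter case, one factor $pm/N$ in (18) becomes $p/N$. This proves (17).

Finally, each entry of $\Delta^p$ is a chain, so
$$\mathbb E\|\Delta\|^{2p}\le\sum_{k,l}\mathbb E(\Delta^p)_{kl}^2\le(2m)^2C^p\epsilon_N^p.$$
Taking $p=\lceil\log N\rceil$ gives $\|\Delta\|=O_p(\sqrt{\epsilon_N})$. Proposition 3 transfers this to the original variables. ∎

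We use the martingale central limit theorem [17, Corollary 3.1] in the following form. Let $\alpha$ range over $O(N)$ indices, and let $\xi_{N,\alpha}$ be $\mathcal G_{\alpha-1}$-measurable and bounded in $L^{2+\delta}$. If $N^{-1}\sum_\alpha\xi_{N,\alpha}^2$ converges in probability to a constant $\gamma$, then
$$N^{-1/2}\sum_\alpha\xi_{N,\alpha}w_\alpha\Rightarrow\mathcal N(0,\gamma).\tag{19}$$
The Lindeberg condition follows by letting $N\to\infty$ and then $a\to\infty$ in
$$\mathbb E[\xi^2w^21_{|\xi w|>\epsilon\sqrt N}]\le\mathbb E[\xi^21_{|\xi|>a}]+a^2\,\mathbb E[w^21_{|w|>\epsilon\sqrt N/a}].$$

The last auxiliary result evaluates the terms that do not cancel. It concerns the original variables. Let $g^{(k)}=(\Delta_{lk}1_{l\ne k})_{1\le l\le2m}$, so that $g^{(0)}=g$.

**Proposition 6.** *Let $Z\simeq\mathcal T(Y)$. Then $\mathbb E|g^{(k)\top}Zg|\le Cn/N$, uniformly in $k$. For fixed $k\ge0$, the variable $(N/n)\,g^{(k)\top}Zg$ converges in probability to $\operatorname{tr}Y[k/2]$ if $k$ is even, and to zero if $k$ is odd.*

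*Proof.* The bound follows from (14), since the entries of $Z$ have absolute sum $O(n)$. By the same argument, we may discard $Z-\mathcal T(Y)$ and approximate $\mathcal T(Y)$ by finitely many diagonals. Each diagonal has period two. It thus suffices to show that, for fixed $\nu$,
$$\frac1n\sum_lN\Delta_{lk}\Delta_{l-\nu,0}\to1_{\{k\text{ even},\ \nu=k\}}\quad\text{in probability}.\tag{20}$$
Here $l$ runs over the integers of one parity with $k+|\nu|<l\le2n-|\nu|$.

For $\iota\in\{0,1\}$ and $j\ge1$, put $G_{\iota,j}=\sqrt N\Delta_{\iota,\iota+j}$. Shifting the time index changes at most $k$ summands. Hence, for $\iota=k\bmod2$, the difference $\sqrt N\Delta_{lk}-G_{\iota,l-k}$ is $O(N^{-1/2})$ in $L^2$. We may therefore replace the summands of (20) by $P_l=G_{\iota,l-k}G_{0,l-\nu}$.

By (19) and $\|\Delta\|=o_p(1)$, any fixed number of the $G_{\iota,j}$ with distinct index pairs converge jointly to independent standard normals. The indices may depend arbitrarily on $N$, so the convergence is uniform in them. Since $\mathbb EG_{\iota,j}^2=N/(N-n)\to1$, the squares are uniformly integrable, and so are the $P_l$.

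Clip each $P_l$ at $\pm a$. The means of the clipped variables converge uniformly. Their covariances tend to zero uniformly over $|l-l'|>k+|\nu|$. Apply Chebyshev's inequality and then let $a\to\infty$. The average of the $P_l$ tends to one if the two factors of $P_l$ are the same variable, and to zero otherwise. This is (20). ∎

## Appendix B. Properties of Step 1

Put $s=\langle\varphi_te_t\rangle$.

**Lemma 1.** *Under Assumptions 1–4, the following hold.*

*(a) $\|R-\bar R\|=o_p(1)$, $\|R\tilde\eta-s\|=o_p(N^{-1/2})$ and $\|\tilde\eta\|=O_p(\sqrt{n/N})$.*

*(b) $\sum_k\rho^k|\tilde\eta_k|=O_p(N^{-1/2})$ for every $\rho\in(0,1)$.*

*(c) The estimate (13) holds.*

*(d) If $Z\simeq\mathcal T(X)$, then $(N/n)\,\tilde\eta^\top Z\tilde\eta\to\sigma_o^2\int\operatorname{tr}(X\Phi^{-1})$ in probability.*

*Proof.* (a) Let $\mathbf w_t=(w_{2t-k})_{1\le k\le2m}$. By (3), $\varphi_t-\boldsymbol\Lambda^\top\mathbf w_t$ has $L^2$ norm at most $C\rho^{m-n}$, which decays faster than any power of $N$. Up to errors of norm $o_p(N^{-2})$, we thus have
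$$\bar R=\boldsymbol\Lambda^\top\boldsymbol\Lambda,\qquad R=\bar R+\boldsymbol\Lambda^\top\Delta\boldsymbol\Lambda,\qquad s=\sigma_o\boldsymbol\Lambda^\top g.\tag{21}$$
Proposition 5 gives the first claim.

The truncation error $\tau_t=y_t-\varphi_t^\top\eta_o-e_t$ has $L^2$ norm at most $Cd(N)$. Hence
$$\|R\tilde\eta-s\|=\|\langle\varphi_t\tau_t\rangle\|\le\|R\|^{1/2}\langle\tau_t^2\rangle^{1/2}=o_p(N^{-1/2}).$$
Orthogonality gives $\mathbb E\|s\|^2\le Cn/N$. This proves the third claim, and also
$$\tilde\eta=\sigma_o\bar R^{-1}\boldsymbol\Lambda^\top g+o_p(\sqrt{n/N}).\tag{22}$$

(b) With probability tending to one, $\|\Delta\Pi\|\le1/3$. The Neumann series and (21) then give
$$\tilde\eta=\sigma_o\bar R^{-1}\boldsymbol\Lambda^\top\sum_{0\le p\le\log N}(-\Delta\Pi)^pg+o_p(N^{-1/2}),\tag{23}$$
where the error is measured in Euclidean norm. By Proposition 3, we may estimate the sum using the modified variables.

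By Proposition 2, $\Pi$ is the padded identity $I_{2n}$ plus a linear combination of single-entry matrices, whose coefficients have bounded absolute sum. Substitute this for each $\Pi$ in
$$\big((\Delta\Pi)^pg\big)_{k_1}=\sum\Delta_{k_1l_1}\Pi_{l_1k_2}\cdots\Pi_{l_pk_{p+1}}\Delta_{k_{p+1}0}.$$
The result is a combination of chains of length $p+1$, with coefficients of absolute sum at most $C^p$.

Each of these chains is unbalanced. If no single-entry matrix occurs, then (15) with $i_0=1$ equals $k_1\ge1$. Otherwise, the last single-entry matrix fixes an index $k_{i_0}\ge1$. All later jumps are zero, so (15) equals $k_{i_0}$.

By (17), every entry of the sum in (23) has $L^2$ norm at most
$$CN^{-1/2}\sum_{p\ge0}(C\sqrt{\epsilon_N})^p\le CN^{-1/2}.$$
The absolute row sums of $\bar R^{-1}\boldsymbol\Lambda^\top$ are bounded, so (b) follows from Markov's inequality.

(c) By (a), (21) and (23),
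$$\tilde\eta^\top R\,\mathcal T(X)\tilde\eta=\sigma_o^2\sum_{0\le p\le\log N}g^\top\Pi_X(-\Delta\Pi)^pg+o_p(N^{-1/2}).$$
Decompose each $\Pi$ as before. By Proposition 2, $\Pi_X$ is a combination of single-entry matrices and of matrices supported on one diagonal other than the main one. These matrices have entries bounded by one, and their coefficients have bounded absolute sum.

We obtain chains of length $p+2$ whose first and last indices are zero. If a single-entry matrix occurs, the last one makes the chain unbalanced, as in (b). If none occurs, then (15) with $i_0=1$ equals the jump at $\Pi_X$, which is nonzero. By (17), the sum has $L^2$ norm at most
$$CN^{-1/2}\sum_{p\ge0}(C\sqrt{\epsilon_N})^{p+1}=o(N^{-1/2}).$$

(d) Insert (22). By Proposition 2, the matrix of the resulting form in $g$ is $\simeq\sigma_o^2\,\mathcal T(\Lambda\Phi^{-1}X\Phi^{-1}\Lambda^*)$. The symbol in parentheses has trace $\operatorname{tr}(X\Phi^{-1})$. Apply Proposition 6 with $k=0$. ∎

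## Appendix C. Consistency and Bias of Step 2

Put $J=T_n(\theta_o)^{-1}Q_o$. The columns of $Q_o$ and $J$ are initial segments of fixed, exponentially decaying sequences.

Let $\eta(\theta)$ contain the first $n$ ARX coefficient pairs of the model (1). Differentiating $\eta(\theta)-Q(\eta(\theta))\theta=0$ shows that $J$ is the Jacobian of $\eta(\theta)$ at $\theta_o$. Consequently,
$$\sup_t\mathbb E\|\psi_t-J^\top\varphi_t\|^2\le C\rho^n,\qquad J^\top\bar RJ\to M_{\rm CR}.\tag{24}$$

The following lemma is a finite version of [5, Lemma 1].

**Lemma 2.** *The first $2n_0$ rows of $Q_o$ have full column rank. The matrices $M_{\rm LS}$ and $M_{\rm CR}$ are positive definite.*

*Proof.* A null vector of these rows defines polynomials $\dot F,\dot L,\dot C,\dot D$ with zero constant terms. The series $\dot CA_o-\dot D$ and $\dot FB_o-\dot LA_o$ then vanish through degree $n_0$. Multiply them by $C_o$ and $F_oH_o$, respectively. The results, $\dot CD_o-\dot DC_o$ and $\dot FL_o-\dot LF_o$, are polynomials of degree at most $n_0$, so they are zero.

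By coprimeness, $(\dot C,\dot D)=P\cdot(C_o,D_o)$ for a polynomial $P$. The degree condition in Assumption 1 makes $P$ constant, and the constant terms force $P=0$. The same argument gives $\dot F=\dot L=0$.

Thus $M_{\rm LS}\succ0$. Since $T_n(\theta_o)$ and $\bar R^{-1}$ are bounded, (24) gives $M_{\rm CR}\succ0$. ∎

### Proof of Theorem 1

The first $2n_0$ rows of $\hat Q$ converge in probability to a matrix of full column rank. By Lemma 1(b), the first $2n_0$ entries of $T_n(\theta_o)\tilde\eta$ are $O_p(N^{-1/2})$. With (7), this proves the claim for $\hat\theta^{\rm S}$.

For the usual Step 2,
$$\hat\theta^{\rm LS}-\theta_o=(\hat Q^\top\hat Q)^{-1}\hat Q^\top T_n(\theta_o)\tilde\eta,\tag{25}$$
and $\hat Q^\top\hat Q\to M_{\rm LS}$ in probability. Entry $j$ of $\hat Q^\top T_n(\theta_o)\tilde\eta$ is
$$Q_{o,j}^\top T_n(\theta_o)\tilde\eta-\tilde\eta^\top\mathcal T(E_j)^\top T_n(\theta_o)\tilde\eta.$$
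The linear term is $O_p(N^{-1/2})$ by Lemma 1(b). The quadratic form equals $(n/N)(\beta_j+o_p(1))$ by Lemma 1(d). ∎

## Appendix D. Expansion of Step 3

Write $\theta=\theta_o+h$, $\mathbf X_j=\mathcal T(X_j)$ and
$$\Gamma(h)=T_n(\theta)^{-1}T_n(\theta_o)=\Big(I+\sum_ih_i\mathbf X_i\Big)^{-1}.$$
Restrict $h$ to a sufficiently small fixed ball. By the Neumann series, $\Gamma$ and its first two derivatives are then lower triangular, with entries bounded by $C\rho^{k-l}$ uniformly in $h$ and $n$.

The matrix $\hat J=T_n(\theta_o)^{-1}\hat Q$ has columns $J_j-\mathbf X_j\tilde\eta$. By (7) and (8),
$$\Psi(\theta_o+h)-\theta_o=\hat M(h)^{-1}x(h),\qquad \hat M=\hat J^\top\Gamma^\top R\,\Gamma\hat J,\qquad x=\hat J^\top\Gamma^\top R\,\Gamma\tilde\eta.\tag{26}$$
Both $\Gamma$ and $\Gamma^{-1}$ are bounded. By Lemmas 1(a) and 2, $\hat M^{-1}$ and its first two derivatives are therefore bounded on the ball, with probability tending to one. By (24), $\hat M(0)\to M_{\rm CR}$ in probability.

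**Lemma 3.** *The first two derivatives of $x$ are $O_p(n/N+N^{-1/2})$, uniformly on the ball. Moreover,*
$$x(0)=\langle\psi_te_t\rangle+o_p(N^{-1/2}),\qquad \partial_ix_j(0)=\frac nN\big(V_{ji}+o_p(1)\big)+O_p(N^{-1/2}).$$

*Proof.* Split $x_j=\ell_j-\omega_j$, where
$$\ell_j=J_j^\top\Gamma^\top R\,\Gamma\tilde\eta,\qquad \omega_j=\tilde\eta^\top\mathbf X_j^\top\Gamma^\top R\,\Gamma\tilde\eta.$$
By (13), $\omega_j(0)=o_p(N^{-1/2})$. By Lemma 1(a), $\ell_j(0)=J_j^\top s+o_p(N^{-1/2})$. By (24) and orthogonality, $J^\top s-\langle\psi_te_t\rangle=o_p(N^{-1/2})$. This proves the formula for $x(0)$.

*Derivatives of $\omega_j$.* By Lemma 1(a), the first two are uniformly $O_p(n/N)$. Since $\partial_i\Gamma(0)=-\mathbf X_i$,
$$-\partial_i\omega_j(0)=\tilde\eta^\top R\,\mathbf X_i\mathbf X_j\tilde\eta+\tilde\eta^\top\mathbf X_j^\top R\,\mathbf X_i\tilde\eta.$$
The first term is $o_p(N^{-1/2})$ by (13), because $\mathbf X_i\mathbf X_j=\mathcal T(X_iX_j)$. In the second, replacing $R$ by $\bar R$ costs $o_p(n/N)$. By Lemma 1(d), that term equals
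$$\frac nN\Big(\sigma_o^2\int\operatorname{tr}(X_j^*\Phi X_i\Phi^{-1})+o_p(1)\Big).\tag{27}$$

*Derivatives of $\ell_j$.* Put $\chi(h)=\boldsymbol\Lambda\Gamma(h)J_j$. Its $k$th entry and the first two derivatives of that entry are bounded by $C\rho^k$. By (21),
$$\ell_j(h)=\sum_{k\ge1}\chi_k(h)(1+\Delta_{kk})(\boldsymbol\Lambda\Gamma\tilde\eta)_k+\sum_{k\ge1}\chi_k(h)\,g^{(k)\top}\boldsymbol\Lambda\Gamma\tilde\eta,$$
up to an error that is uniformly $o_p(N^{-2})$ together with two derivatives.

The first sum and its first two derivatives are bounded by
$$C(1+\|\Delta\|)\sum_k\rho^k|\tilde\eta_k|=O_p(N^{-1/2}).$$
By (14), $\mathbb E\|\boldsymbol\Lambda^\top g^{(k)}\|^2\le Cn/N$. The second sum and its first two derivatives are therefore bounded by
$$C\|\tilde\eta\|\sum_k\rho^k\|\boldsymbol\Lambda^\top g^{(k)}\|=O_p(n/N).$$
Using (22) in the same bound, the derivative of the second sum at zero is
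$$\sigma_o\sum_{k\ge1}\Big(\partial_i\chi_k(0)\,g^{(k)\top}\Pi g-\chi_k(0)\,g^{(k)\top}\Pi_{X_i}g\Big)+o_p(n/N).$$

Multiply by $N/n$ and apply Proposition 6 term by term, as its uniform bound permits. The terms with $\Pi$ tend to zero, because $k\ge1$. For $k\le2n$, the number $\chi_k(0)$ is the coefficient of $w_{2t-k}$ in $\psi_{t,j}$. Also, $\operatorname{tr}(\Lambda X_i\Lambda^{-1})=\operatorname{tr}X_i$. The limit is thus
$$-\sum_{\nu\ge1}\mathbb E[\psi_{t,j}e_{t-\nu}]\operatorname{tr}X_i[\nu].$$
Together with (27), this gives $V_{ji}$ as defined in (10). ∎

### Proof of Theorem 2

We have $\langle\psi_te_t\rangle=O_p(N^{-1/2})$. By (26) and Lemma 3, $\Psi-\theta_o$ and its first two derivatives are uniformly $O_p(n/N+N^{-1/2})$ on the ball. This proves the invariance and Lipschitz claims. Furthermore,
$$\Psi(\theta_o)-\theta_o=\zeta_N+o_p(N^{-1/2}),\qquad \Psi'(\theta_o)=\frac nN\big(\Xi+o_p(1)\big)+O_p(N^{-1/2}).$$
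Taylor's formula with $h=\hat\theta-\theta_o=o_p(1)$ gives (11). ∎

## Appendix E. Asymptotic Distribution and Covariance

### Proof of Theorem 3

By (24) and Lemma 1(a), $\langle\psi_t\psi_t^\top\rangle=J^\top RJ+o_p(1)\to M_{\rm CR}$ in probability. The vector $\psi_t$ is $\mathcal G_{2t-1}$-measurable and bounded in $L^{2+\delta}$. Applying (19) to its linear combinations gives
$$\sqrt N\zeta_N\Rightarrow\mathcal N(0,\sigma_o^2M_{\rm CR}^{-1}).\tag{28}$$

(i) Insert $\hat\theta^{\rm S}-\theta_o=O_p(N^{-1/2})$ in (11), and use (28).

(ii) By Theorems 1 and 2 and Condition D2, the following hold with probability tending to one: $\hat\theta^{\rm LS}$ lies in the ball, and $\Psi$ is a contraction of the ball with constant at most $1/\log N$. The iterates then converge to the unique fixed point $\hat\theta^{(\infty)}$ in the ball, and
$$\|\hat\theta^{(\infty)}-\theta_o\|\le2\|\Psi(\theta_o)-\theta_o\|=O_p(N^{-1/2}).$$
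By (11) and (28), the fixed point is efficient. On the same event,
$$\|\hat\theta^{(k_N)}-\hat\theta^{(\infty)}\|\le C(\log N)^{-k_N}\le C/N.$$

(iii) Theorem 1 and induction with (11) give (12). The limit law and the sufficiency claim follow from (28).

If $n$ is not $o(N^{(2k+1)/(2k+2)})$, then $\sqrt N(n/N)^{k+1}\to\tau\in(0,\infty]$ along a subsequence. Suppose that $\Xi^k\mu\ne0$. For finite $\tau$, the limit law along this subsequence has nonzero mean. For $\tau=\infty$, (12) shows that $\sqrt N\|\hat\theta^{(k)}-\theta_o\|\to\infty$ in probability. In both cases (4) fails. ∎

### Proof of Theorem 4

Set $v_t=r_t$ and $F_r=1$ in the definitions of $\Lambda$ and $\mathbf w_t$, and include the entire reference in the filtration. Let $\Sigma$ be the $2m\times2m$ matrix with entries $R_r(|k-l|)$ between reference lags $k$ and $l$, the identity between noise lags, and zeros elsewhere. Its eigenvalues lie in a fixed compact subset of $(0,\infty)$.

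Each block of $\langle\mathbf w_t\mathbf w_t^\top\rangle-\Sigma$ has norm $o_p(1)$:

- The reference block has entries $O(\sqrt{\log N/N}+m/N)$ uniformly, and $m^2\log N/N\to0$.
- The cross block has entries of mean square $O(1/N)$, so its Frobenius norm is $O_p(m/\sqrt N)$.
- The noise block is covered by Proposition 5, applied to $e$ interleaved with independent Gaussian variables.

As in (21), it follows that $\|R-\bar R\|=o_p(1)$. Here $\bar R=\boldsymbol\Lambda^\top\Sigma\boldsymbol\Lambda+o(1)$ is the time-averaged covariance of $\varphi_t$, and it is bounded above and away from zero. The remaining claims of Lemma 1(a), as well as (24), Lemma 2 and (28), follow by the same proofs as before.

By (25), $h=\hat\theta^{\rm LS}-\theta_o=O_p(\sqrt{n/N})$. Hence $\Gamma(h)-I$, $\hat J-J$ and $\tilde\eta$ all have norm $O_p(\sqrt{n/N})$. In (26), this gives $\hat M(h)\to M_{\rm CR}$ in probability and
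$$x(h)=J^\top R\tilde\eta+O_p(n/N)=\langle\psi_te_t\rangle+o_p(N^{-1/2}).$$
The result follows from (28). ∎
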